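# Fast Gauss Transforms with Arbitrary Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive kernel density estimates and Gaussian mixture models are sums of Gaussians in which every term has its own covariance matrix. Fast Gauss transforms, including the dual-tree transform of Lee, Gray and Moore, need all terms to have the same shape. We remove this restriction. In dimensions $D=2$ and $D=3$ we evaluate $n$ arbitrary Gaussians at $n$ points in time $n^{2D/(D+1)+\delta}$, for any $\delta>0$ and polynomially bounded inputs. The algorithm is deterministic, its cost is polylogarithmic in the accuracy, and it guarantees a relative error bound at every point, however small the sum. The exponents $4/3$ and $3/2$ improve on $3/2$ and $5/3$, and cannot be lowered without a faster algorithm for Hopcroft's problem. For absolute error we reach the exponent $2D/(D+1)$ in every dimension, and time $n^{1+\delta}\kappa^{(D-1)/2}$ when the eccentricities are at most $\kappa$. We also prove unconditional lower bounds for methods that use only local expansions. For $D\ge6$ our algorithm beats all such methods by a polynomial factor.

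## 1 Introduction

Kernel density estimation (KDE) places a kernel on each member of a reference set $\mathcal R$ and evaluates the sum on a query set $\mathcal Q$. One scalar bandwidth is a poor fit for data that lie along filaments or sheets. Adaptive estimators therefore give each reference $r$ its own center $\mu_r$, weight $w_r$ and positive definite covariance $\Sigma_r$:

$$G(q,\mathcal R)=\sum_{r\in\mathcal R}w_r\,e^{-d_r(q)^2/2},\qquad d_r(q)^2=(q-\mu_r)^T\Sigma_r^{-1}(q-\mu_r).\tag{1}$$

The same sum is the likelihood of a Gaussian mixture model. Cross-validation and the EM algorithm evaluate it many times, and each brute-force evaluation takes quadratic time.

### 1.1 Efficient Computation of Anisotropic Gaussian Sums

We consider two error criteria for an approximation $\widetilde G$.

**Definition 1.1 (Absolute error).** The absolute error is at most $\epsilon$ if $|\widetilde G(q,\mathcal R)-G(q,\mathcal R)|\le\epsilon\sum_r|w_r|$ for every $q\in\mathcal Q$.

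**Definition 1.2 (Relative error).** For positive weights, the relative error is at most $\epsilon$ if $|\widetilde G(q,\mathcal R)-G(q,\mathcal R)|\le\epsilon\,G(q,\mathcal R)$ for every $q\in\mathcal Q$.

Likelihood scores involve $\log G$, so they need the second criterion. It does not follow from the first at a smaller tolerance, because $G$ can be exponentially small in the input magnitudes. For relative error we absorb the weights into the exponents. Each reference is then a polynomial $r(\cdot)$ of degree at most two, and $G(q,\mathcal R)=\sum_r e^{-r(q)}$.

### 1.2 Previous Approaches

Three lines of work bear on (1):

1. series expansions on a grid or tree adapted to one kernel shape;
2. dual-tree traversals with running error bounds;
3. geometric range searching combined with polynomial approximation.

**Fast Gauss Transforms.** Greengard and Strain [9] achieve linear time with absolute error when all covariances are equal; see [8] for a recent version. Strain [17] allows scalar multiples of one covariance. These methods use cells on which all nearby kernels are smooth. When thin kernels cross at different angles, such cells must be as small as the thinnest axis.

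**Dual-Tree Methods.** Lee, Gray and Moore [14] place these expansions inside a traversal of pairs of tree nodes. They obtain a hard relative error bound for a single scalar bandwidth and study the speed experimentally. We keep their error criterion and their recursion on node pairs.

**Range Searching.** Gupta et al. [10] combine range searching with polynomial approximation to compute softmax attention, that is, sums of exponentials of inner products in $\mathbb R^d$. Huang and Chen [12] improve the time to $\widetilde O(n^{2-2/(\lfloor d/2\rfloor+1)})$, and Mausberg [15] independently treats $d\le3$. A quadratic $r(q)$ is an inner product with $d=\binom{D+2}2$. This gives $\widetilde O(n^{3/2})$ for $D=2$ and $\widetilde O(n^{5/3})$ for $D=3$, the best bounds we know of for relative error.

The natural benchmark is *Hopcroft's problem*: decide whether one of $n$ points in $\mathbb R^D$ lies on one of $n$ hyperplanes. It can be solved in time $O(n^{2D/(D+1)})$ [3].

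### 1.3 Our Contribution

Let $n=|\mathcal Q|+|\mathcal R|$. Our main result evaluates an arbitrary mixture, with a hard relative error bound, at the exponent of Hopcroft's problem.

**Theorem 1.3 (Relative error).** Fix $D\in\{2,3\}$ and $\delta>0$. Let the query points have integer coordinates, and let these coordinates and the real coefficients of the exponents be at most $U\ge2$ in absolute value. A deterministic algorithm achieves relative error $\epsilon$ in time

$$O\big(n^{2D/(D+1)}\,(nU)^\delta\,\log^{O(1)}(1/\epsilon)\big).$$

The main new ingredient is Lemma 3.2. A reference matters only at queries where it nearly attains the minimum of all the exponents. The lemma shows that, apart from pairs that can be grouped almost for free, these queries lie near the common zeros of *two* independent quadratics. In the plane, they can then be covered by a few strips. Thus the cost is set by $D$ and not by the number of coefficients of a quadratic.

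The *eccentricity* of a Gaussian is $\sqrt{\lambda_{\max}(\Sigma_r)/\lambda_{\min}(\Sigma_r)}$.

**Theorem 1.4 (Absolute error).** Fix $D\ge2$ and $\delta>0$. Let all covariances have eigenvalues in $[1/U,U]$ and eccentricity at most $\kappa$. For real query points and signed weights, a deterministic algorithm achieves absolute error $\epsilon$ in time

$$O\big(n\cdot\min\{n^{(D-1)/(D+1)},\ \kappa^{(D-1)/2}\}\,(nU)^\delta\,\log^{O(1)}(1/\epsilon)\big).$$

The first term of the minimum follows directly from known tools. The second does not.

We also prove lower bounds. Hopcroft's problem reduces to both error criteria (Theorem 5.1). Methods that use only local expansions need $n^{2D/(D+1)-o(1)}$ operations unconditionally. For $D\ge6$ they also need a larger power of $\kappa$ than Theorem 1.4 uses (Theorem 5.2).

### 1.4 Structure of This Paper

Section 2 describes two standard operations on node pairs. Sections 3 and 4 prove Theorems 1.3 and 1.4. Section 5 gives the lower bounds.

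### 1.5 Notations

We count operations on a real RAM with exponential, logarithm, trigonometric and floor functions. Semialgebraic computations of constant size take constant time. We assume $\epsilon\le1/4$.

The letter $C$ denotes constants that depend only on $D$, and *bounded* means at most such a constant. The notation $O(\cdot)$ may also depend on $\delta$. A *quadratic* is a polynomial of degree at most two.

A *node pair* $(Q,R)$ consists of nonempty sets $Q\subseteq\mathcal Q$ and $R\subseteq\mathcal R$. Node pairs are *disjoint* if their products $Q\times R$ are. We put $\alpha=(D-1)/(D+1)$ and

$$\Psi(Q,R)=\big(|Q||R|^\alpha+|R||Q|^\alpha\big)\,(|Q||R|)^\delta .$$

## 2 Computational Technique

We construct disjoint node pairs that contain all significant interactions, and we summarize each node pair by a series expansion.

### 2.1 Series Expansion on a Node Pair

**Lemma 2.1 (Summarizing a node pair).** Suppose that $0\le r(q)-z(q)\le\Delta$ on $Q\times R$ for given numbers $z(q)$, and let $L\ge1$. The sums $\sum_{r\in R}w_re^{z(q)-r(q)}$, for all $q\in Q$, can be computed with error at most $e^{-L}\sum_{r\in R}|w_r|$ in time $(|Q|+|R|)(\Delta+L)^{O(1)}$.

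*Proof.* Truncate the series of $e^{-s}$ after $p=\lceil e^2\Delta+L\rceil$ terms. On $[0,\Delta]$ the error is at most $(e\Delta/p)^p\le e^{-L}$. The truncated sum $\sum_rw_r\sum_{i<p}(z-r(x))^i/i!$ is a polynomial of degree less than $2p$ in the $D+1$ variables $(x,z)$. Accumulate its coefficients over $R$, then evaluate it at each $(q,z(q))$. ∎

### 2.2 Splitting a Node Pair

A *test* on $(Q,R)$ assigns a subset of $Q$ to each $r\in R$. We use two kinds.

- In a *halfspace test*, the subsets are cut out by halfspaces of $\mathbb R^D$.
- In a *cylinder test*, allowed only when $D=3$, there is one map $f:Q\to\mathbb R^2$. The subsets are *cylinders* $f^{-1}(P_r)$, where each $P_r$ is semialgebraic of bounded complexity.

A node pair is *decided* if "$q$ belongs to the subset of $r$" has the same truth value for all its pairs $(q,r)$.

We use the cutting theorems [4, 1]. Given $N$ halfspaces and a constant $s\ge2$, one can partition $\mathbb R^D$ in deterministic time $O(N)$ into $Cs^D$ cells of bounded complexity, each crossed by at most $N/s$ of the halfspaces. For $N$ planar semialgebraic sets of bounded complexity, the same holds with $Cs^2\log^2s$ cells.

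**Lemma 2.2 (Deciding a test).** There is a constant $C_1=C_1(D,\delta)\ge1$ with the following property. For any test, $Q\times R$ can be partitioned in time $O(\Psi(Q,R))$ into decided node pairs whose values of $\Psi$ sum to at most $C_1\Psi(Q,R)$.

*Proof.* Fix a large constant $s$. If $\min(|Q|,|R|)<s^{D+1}$, use single pairs.

Otherwise, for a halfspace test, take a cutting and subdivide its cells. This gives $Cs^D$ subsets of at most $2|Q|/s^D$ queries. Each subset forms at most two decided node pairs, and one undecided node pair with at most $|R|/s$ references.

Repeat this on each undecided pair with the roles of points and halfspaces exchanged. To allow the exchange, we split $R$ once at the start into boundedly many parts, in each of which one fixed coefficient can be scaled to $\pm1$. We now have $Cs^{2D}$ undecided pairs, with both sides reduced by a factor $s^{D+1}/C$. Since $(D+1)(1+\alpha)=2D$, their total $\Psi$ is at most $Cs^{-2\delta(D+1)}\Psi(Q,R)$.

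For a cylinder test we have $\alpha=1/2$. One planar cutting gives $Cs^2\log^2s$ undecided pairs, each with at most $2|Q|/s^2$ queries and $|R|/s$ references. Their total $\Psi$ is at most $Cs^{-3\delta}\log^2s\cdot\Psi(Q,R)$.

In both cases, for large $s$, one round takes linear time, outputs $O(1)$ decided pairs and halves the undecided potential. Recursion gives a geometric series. ∎

## 3 The Anisotropic Transform with Relative Error

Suppose we know numbers $z(q)\le\min_r r(q)$. Call $S(q,r)=r(q)-z(q)\ge0$ the *slack*. Given a threshold $t$, we want disjoint node pairs that cover all pairs of slack at most $t$ and contain only pairs of slack $O(t)$.

We construct them by a recursion in the style of induction on scales in harmonic analysis. Each step loses a constant factor in $\Psi$. It gains a much larger factor, either in the slack or in a certain volume of $Q$.

### 3.1 Mathematical Preliminaries

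**Bases.** A finite set of vectors of rank at most $d$ contains a basis of its span in which all its members have coordinates in $[-1,1]$: take a basis of maximum volume. Gaussian elimination with partial pivoting finds, in linear time, a basis for which the coordinates lie in $[-2^d,2^d]$.

**The Norm of a Query Node.** Let $V$ be the space of restrictions of quadratics to $Q$. Its dimension is at most $10$. Applying the preceding fact to the evaluation functionals gives a Euclidean norm on $V$ with

$$\max_Q|F(q)|\le|F|\le C\max_Q|F(q)|.$$

Hence $F(q)=\langle F,\phi(q)\rangle$ for vectors $\phi(q)\in V$ with $|\phi(q)|\le1$. We write $P_W$ for orthogonal projection onto a subspace $W$.

**Flat Subsets.** A set $Q'\subseteq Q$ is *$\theta$-flat* if some nonzero $F\in V$ satisfies $\max_{Q'}|F(q)|\le\theta\max_Q|F(q)|$.

To measure progress, map each query to its integer vector of monomials of degree at most two. Let $e$ be the rank of the vectors of $Q$. Let $m$ be the largest $e$-dimensional volume of a parallelepiped spanned by $e$ of them, so that $1\le m\le(4U^2)^{10}$. For a fixed $\theta\in(0,1)$, put $Z=(4U^2)^{10}/\theta$ and $\operatorname{vol}(Q)=Z^em$. Then $1\le\operatorname{vol}(Q)\le Z^{11}$.

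**Lemma 3.1 (Flat sets have small volume).** If $\emptyset\ne Q'\subseteq Q$, then $\operatorname{vol}(Q')\le\operatorname{vol}(Q)$. If $Q'$ is also $\theta$-flat, then $\operatorname{vol}(Q')\le10\theta\operatorname{vol}(Q)$.

*Proof.* If the rank drops, the choice of $Z$ gives $\operatorname{vol}(Q')\le\theta\operatorname{vol}(Q)$. Otherwise the first claim is clear. For the second, let $F$ witness flatness and let $q\in Q$ maximize $|F(q)|$. Expand the vector of $q$ in a maximum-volume basis from $Q'$. Applying $F$ shows that some coefficient has absolute value at least $1/(10\theta)$. Exchanging that basis vector for the vector of $q$ multiplies the volume by this absolute value. ∎

### 3.2 The Structure of Pairs with Small Slack

The next lemma holds for every nonnegative slack function of constant rank. The order of the quantifiers matters: $k$ does not depend on $\beta$.

**Lemma 3.2 (Grouping pairs with small slack).** For all $d\ge1$ and $\delta\in(0,1)$ there is an integer $k$ with the following property. For all $\beta\in(0,1)$ and $A\ge1$ there are $0<\eta\le\lambda<1/2$, with $\lambda^{-\delta}\ge A$, such that the following holds.

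Let $Q$ be a finite set. Let $R$ be a finite set of vectors in a Euclidean space of dimension at most $d$. Suppose that $|\phi(q)|\le1$ and

$$S(q,r)=\langle r,\phi(q)\rangle-z(q)\in[0,1]\qquad\text{on }Q\times R.$$

Then $R$ can be partitioned into groups $R_b$. Each group comes with a set $Q_b\subseteq Q$ and a list of at most $k$ two-dimensional subspaces, such that:

1. $S\le\lambda$ on $Q_b\times R_b$;
2. each $q$ belongs to at most $\lambda^{-\delta}/A$ of the sets $Q_b$;
3. if $r\in R_b$ and $S(q,r)\le\eta$, then $q\in Q_b$ or $|P_W\phi(q)|\le\beta$ for some $W$ in the list of $R_b$.

*Proof.* Fix an integer $B\ge\max(9d,2^{8/\delta})$. For a large integer $h$, chosen in Step 6, put

$$\rho=\frac{\beta^2}{8dB},\qquad\zeta=\frac{2\rho}\beta=\frac\beta{4dB},\qquad\lambda=4B^{-h/2},\qquad\eta=\rho B^{-h}.$$

Say that $q$ *touches* $r$ if $S(q,r)\le\eta$. Extend $S(q,\cdot)$ affinely to the convex hull of $R$, where it still takes values in $[0,1]$.

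*Step 1: classes.* Partition the unit ball into finitely many cells of diameter at most $\rho$. Classify each $r$ by the set of cells that contain $\phi(q)$ for some $q$ touching $r$. The number of classes is at most a constant $N_0$ that does not depend on $h$.

Fix a class $Y$. Let $T$ be the set of queries that touch some member of $Y$. If $T$ is empty, make $Y$ one group with $Q_b=\emptyset$. Otherwise write $\|v\|_T=\max_{q\in T}|\langle v,\phi(q)\rangle|$, which is at most $|v|$.

Let $r\in Y$, $\bar r\in\operatorname{conv}Y$ and $v=\bar r-r$. For every $q\in T$, some $q'$ in the same cell touches $r$. Then $\langle v,\phi(q')\rangle=S(q',\bar r)-S(q',r)\ge-\eta$. Therefore

$$\langle v,\phi(q)\rangle\ge-\eta-\rho|v|\qquad\text{for all }q\in T.\tag{2}$$

If $Y$ has diameter at most $\lambda/2$, make it one group with $Q_b=T$. Otherwise take two members at distance more than $\lambda/2$ and apply (2) in both directions. The unit vector $w$ along their difference satisfies $\|w\|_T\le\rho+2\eta/\lambda<2\rho$. After a small perturbation of $w$ that preserves $\|w\|_T<2\rho$, the function $u(r)=\langle r,w\rangle$ is injective on $Y$.

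Suppose some unit vector $v\perp w$ has $\|v\|_T\le\beta/2$. Then $W=\operatorname{span}(w,v)$ satisfies $|P_W\phi(q)|\le\beta$ on $T$. In this case make $Y$ one group, with $Q_b=\emptyset$ and the list $\{W\}$. From now on we may assume that

$$|v|\le(2/\beta)\|v\|_T\qquad\text{for all }v\perp w.\tag{3}$$

*Step 2: a tree on the class.* Order $Y$ by $u$. For $r_1<r_2<r_3$, let $\bar r$ be the point of the segment $r_1r_3$ with $u(\bar r)=u(r_2)$. Call $v=\bar r-r_2$ the *bend* of the triple. It is orthogonal to $w$, and $\|v\|_T\le1$. By (2) and (3),

$$\langle v,\phi(q)\rangle\ge-\eta-\zeta\|v\|_T\qquad\text{for all }q\in T.\tag{4}$$

A *run* is a set of consecutive members of $Y$. We build a tree of runs of depth $h$ with root $Y$. In a run at depth $l$, every bend will satisfy $\|v\|_T\le B^{-l}$.

Split a run $I$ at depth $l<h$ greedily, from left to right, into maximal runs $I_1,\dots,I_m$ that satisfy the condition for depth $l+1$. For $i<m$, the run $I_i$ together with the first member of $I_{i+1}$ contains a triple whose bend $v_i$ has $\|v_i\|_T>B^{-l-1}$. Attach the subspaces $\operatorname{span}(w,v_i)$, for $i<m$, to $I$.

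*Step 3: the number of children satisfies $m-1\le8dB$.* We may assume $m\ge2$. Let $a$ be the sum of the vectors in a maximum-volume basis from $\phi(T)$. For any $v$, the absolute values of its inner products with these basis vectors sum to at least $\|v\|_T$. So (4) gives, for every bend $v$,

$$\tfrac12\|v\|_T-2d\eta\ \le\ \|v\|_T-2d(\eta+\zeta\|v\|_T)\ \le\ \langle v,a\rangle\ \le\ d\|v\|_T.\tag{5}$$

On $I$, let $f(r)$ be $\langle r,a\rangle$ minus the affine function of $u(r)$ that agrees with it at both ends of $I$. Let $\bar f$ be the lower convex envelope of $f$, as a function of $u$.

By (5), $f\ge-dB^{-l}$ and $0\le f-\bar f\le2d\eta$. The function $\bar f$ is convex and vanishes at both ends, so its total variation is at most $2dB^{-l}$.

On the triple of $v_i$, the chord of $\bar f$ exceeds the middle value by at least $\frac12B^{-l-1}-4d\eta\ge\frac14B^{-l-1}$. Hence $\bar f$ varies by at least this much on the interval spanned by the triple. These $m-1$ intervals have disjoint interiors, which proves the claim.

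*Step 4: a query that spans a child nearly annihilates an attached subspace.* Say that $q$ *spreads* at $I$ if it touches some $r\in I_j$ and some $r'\in I_{j'}$ with $j'\ge j+2$.

In that case, apply (4) to the triple $(r,r'',r')$ for each $r''$ strictly between $r$ and $r'$. We get

$$0\le S(q,r'')\le2\eta+\zeta B^{-l}\le2\zeta B^{-l}\qquad\text{whenever }r\le r''\le r'.$$

The triple of $v_{j+1}$ lies in this range. Therefore

$$|\langle v_{j+1},\phi(q)\rangle|\le2\zeta B^{-l}\le2\zeta B\,|v_{j+1}|\le(\beta/2)|v_{j+1}|.$$

Since also $|\langle w,\phi(q)\rangle|\le\beta/2$, we have $|P_W\phi(q)|\le\beta$ for a subspace $W$ attached to $I$.

*Step 5: the lists.* Fix a leaf $J$. Its $h$ ancestors carry a multiset of at most $8dBh$ subspaces. Suppose $q$ spreads at $\delta h/8$ or more of these ancestors. Then $|P_W\phi(q)|\le\beta$ for at least a fraction $\delta/(64dB)$ of the multiset.

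For fixed $q$, the condition $\phi(q)^TP_W\phi(q)\le\beta^2$ is a halfspace in the entries of $P_W$. These ranges have VC dimension at most $d^2+1$. By the net theorem of Haussler and Welzl [11], some $k$ members of the multiset meet every range that contains at least that fraction, where $k$ depends only on the VC dimension and the fraction. Thus $k=k(d,\delta)$. These members form the list of $J$.

Let $Q_J$ consist of the queries that touch some member of $J$ and spread at fewer than $\delta h/8$ of its ancestors. Every other query that touches a member of $J$ is handled by the list.

*Step 6: the groups.* We first count the leaves $J$ with $q\in Q_J$. Walk down from the root, each time choosing uniformly among the children that $q$ touches. There are at most two such children where $q$ does not spread, and at most $9dB$ elsewhere. So each of these leaves is reached with probability at least $2^{-h}(9dB)^{-\delta h/8}\ge B^{-3\delta h/8}$. Their number is at most $B^{3\delta h/8}$.

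Put $s=B^{-h/2}$. Rescale $u$ on a leaf $J$ to a parameter $\tau\in[0,1]$, with $\tau=0$ if $J$ has one member. For $q\in T$, the slack $S(q,\cdot)$ on $J$ is within $s^2$ of the affine function $\ell_q(\tau)$ that interpolates its end values. This function maps $[0,1]$ into $[0,1]$.

Split $J$ into three groups, given by $\tau\le s$, by $s<\tau<1-s$, and by $\tau\ge1-s$. Each inherits the list of $J$. Let $Q_b$ consist of the members of $Q_J$ that touch some member of the group.

If $q\in Q_b$, then $\ell_q\le2s^2$ somewhere in the group. In an end group, $\ell_q$ varies by at most $s$. In the middle group, nonnegativity forces $\ell_q(0),\ell_q(1)\le2s$. In both cases $S(q,\cdot)\le4s=\lambda$ on the whole group.

This proves properties 1 and 3. Over all classes, a query lies in at most $3N_0B^{3\delta h/8}$ sets $Q_b$. Since $\lambda^{-\delta}=4^{-\delta}B^{\delta h/2}$, property 2 holds once $h$ is large. ∎

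### 3.3 Covering the Common Zeros of Two Quadratics

For a two-dimensional subspace $W\subseteq V$, define

$$Q(W)=\{q\in Q:|P_W\phi(q)|\le\beta\}=\{q\in Q:|F(q)|\le\beta|F|\text{ for all }F\in W\}.$$

We now cover this set by flat sets that our tests can recognize.

**Lemma 3.3 (Covering by flat sets).** Let $D\le3$. For every $\theta>0$ there is $\beta>0$ with the following property. For every finite $Q\subset\mathbb R^D$ there are boundedly many maps $Q\to\mathbb R^2$ such that every $Q(W)$ is covered by boundedly many $\theta$-flat sets. Each of these sets is the intersection of $Q$ with boundedly many halfspaces and, if $D=3$, cylinders over those maps.

*Proof.* We may assume that $\theta$ is small, and it suffices to produce $C\theta$-flat sets. By Section 3.1 there are affine coordinates on the affine hull of $Q$ in which $Q$ contains the origin and the unit vectors and lies in a bounded cube.

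Let $\|F\|$ be the Frobenius norm of the symmetric matrix that represents $F$ in the variables $(1,x)$. Then $|F|\le C\|F\|$. The gradient of $F$ is at most $C\|F\|$ near the cube. For affine $\ell$ we also have $\|\ell\|\le C|\ell|$. Hence a *slab* $\{|\ell(x)|\le C\theta\|\ell\|\}$, with $\ell\neq0$, meets $Q$ in a $C\theta$-flat set.

*Affine dimension at most two.* In dimension zero there is no $W$. In dimension one, $W$ contains a nonzero affine function, so one slab suffices.

In dimension two, represent $W$ by a pencil of conics. The determinant is a real cubic form on this pencil, so some nonzero member $F$ is singular. Up to sign, $F=\ell_1^2\pm\ell_2^2$, where $\ell_1,\ell_2$ are affine with orthogonal coefficient vectors and $\ell_1$ has the longer one. Take $\beta\le\theta^2$. Then $|F(x)|\le C\theta^2\|\ell_1\|^2$ on $Q(W)$. So $Q(W)$ lies in the slab of $\ell_1$, or in the union of the slabs of $\ell_1+\ell_2$ and $\ell_1-\ell_2$.

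This completes the proof for $D=2$.

*Affine dimension three.* For quadratics $F,F'$ put $J=\partial_2F\,\partial_3F'-\partial_3F\,\partial_2F'$. "Orthonormal" refers to $\|\cdot\|$. There is $\gamma\in(0,\theta)$, depending only on $\theta$, such that the following hold in the cube.

- **(a)** For orthonormal $F,F'$, the set where $|F(x)|,|F'(x)|,|J(x)|\le\gamma$ is covered by boundedly many slabs.
- **(b)** For four orthonormal quadratics, the set where all four are at most $\gamma$ in absolute value is covered by boundedly many slabs.

The orthonormal tuples and the cube are compact. It therefore suffices to show that the exact common zeros lie in boundedly many planes. We may work over $\mathbb C$, since the real points of a complex plane lie in a real plane.

For (a), a common factor of $F$ and $F'$ must be linear, and then two planes suffice. Without a common factor, $F=F'=0$ is a curve of degree at most four, counted with multiplicity. A nonplanar component has degree at least three, and hence multiplicity one. At its generic point, $\nabla F\times\nabla F'$ is thus a nonzero tangent vector with first coordinate $J$. Since $x_1$ is not constant on this component, $J$ has boundedly many zeros on it.

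For (b), the zero set has boundedly many components by Bézout's inequality. An irreducible quadric surface lies on only one independent quadric. A nonplanar irreducible curve lies on at most three: restriction of those quadrics to a general plane is injective, and that plane contains three noncollinear points of the curve. So every component lies in a plane.

Put $g=\theta\gamma^3$ and $\beta=g^5$. The inverse function theorem in the variables $(x_2,x_3)$ gives one more fact.

- **(c)** Let $F,F'$ be orthonormal. If $|J(x)|>\gamma$ and $|F(x)|,|F'(x)|\le y\le Cg$, then there is a common zero $p$ with $p_1=x_1$, $J(p)\ne0$ and $|p-x|\le Cy/\gamma$.

For each value of $x_1$ there are at most four common zeros with $J\ne0$. In lexicographic order they form four partial semialgebraic *branches* $p(x_1)$ of bounded complexity. A *tube* $\{|x_i-p_i(x_1)|\le y'\text{ for }i=2,3\}$ of radius $y'$ is the intersection of two cylinders, over the maps $(x_1,x_2)$ and $(x_1,x_3)$.

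Choose an orthonormal basis $H_1,\dots,H_{10}$ of the quadratics that is also orthogonal for the seminorm $|\cdot|$. Order it so that $\sigma_i=|H_i|$ is nondecreasing. All $\sigma_i$ are at most $C$. There are three cases, which depend only on $Q$.

*Case 1: $\sigma_1\le g\sigma_2$.* Here $|H_1(x)|\le\sigma_1\le Cg$ on $Q$. In particular the constant term of $H_1$ is small, so after renaming coordinates $\|\partial_3H_1\|\ge1/C$.

Outside the slab of $\partial_3H_1$, each $x\in Q$ is within $C\sigma_1/\theta$ of one of the at most two simple zeros $p(x_1,x_2)$ of $H_1$ on its vertical line. Split these queries into two parts accordingly. The parts do not depend on $W$, and each is a cylinder over its own indicator map.

Choose a nonzero $F\in W$ orthogonal to $H_1$. Then $\sigma_2\|F\|\le|F|$, so $|F(x)-F(p)|\le Cg|F|/\theta\le\theta|F|$. Within each part, the cylinder $\{|F(p(x_1,x_2))|\le2\theta|F|\}$ contains the points of $Q(W)$ and is $C\theta$-flat.

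*Case 2: $\sigma_2\le g\sigma_3$.* Apply (a) and (c) to $H_1,H_2$. Outside boundedly many slabs, $Q$ lies in four tubes of radius $C\sigma_2/\gamma$.

Choose a nonzero $F\in W$ orthogonal to $H_1$. Write $F=aH_2+F_1$ with $F_1\perp H_1,H_2$. Then $\sigma_3\|F_1\|\le|F|$, so in a tube $|F_1(x)-F_1(p(x_1))|\le Cg|F|/\gamma\le\theta|F|$. Within that tube, the set

$$\{|aH_2(x)+F_1(p(x_1))|\le2\theta|F|\}$$

contains the points of $Q(W)$ and is $C\theta$-flat. It is a cylinder over the map $(x_1,H_2(x))$.

*Case 3: neither inequality holds.* Then $\sigma_1>g^2\sigma_3$ and $\sigma_1>0$.

Suppose first that $|F|\le\sigma_1\|F\|/g^4$ for all $F\in W$. Take an orthonormal basis $F,F'$ of $W$. On $Q(W)$ both are at most $g\sigma_1$ in absolute value. By (a) and (c), $Q(W)$ is covered by slabs and by four tubes of radius $Cg\sigma_1/\gamma\le\theta\sigma_1$. On these tubes $|F(x)|\le C\theta\sigma_1\le C\theta|F|$, so they are $C\theta$-flat.

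Otherwise some $F\in W$ has $\|F\|=1$ and $|F|>\sigma_1/g^4>\sigma_3/g^2$. Then $\sigma_3\le Cg^2$. Write $F=F_0+F_1$, where $F_0$ is the projection onto the span of $H_1,H_2,H_3$. We have $|F_0|\le\sigma_3<g^2|F|$, and hence $|F_1|\ge|F|/2$. On $Q(W)$,

$$|F_1(x)|\le(\beta+g^2)|F|\le Cg^2\|F_1\|.$$

So (b) applies to $H_1$, $H_2$, $H_3$ and $F_1/\|F_1\|$. ∎

### 3.4 The Hierarchical Algorithm

Fix $\delta\in(0,1)$ and choose the constants in the following order.

1. Take $k$ from Lemma 3.2 with $d=10$.
2. Let $K=Ck$ bound the number of tests needed to describe the flat sets of Lemma 3.3 for $k$ subspaces. This number does not depend on $\theta$.
3. Choose $\theta$ so that $(10\theta)^\delta\le1/(2C_1^K)$.
4. Take $\beta$ from Lemma 3.3.
5. Take $\lambda$ and $\eta$ from Lemma 3.2, applied with $\beta/2$ and $A=4C_1^K$.

**Grouping in Linear Time.** Suppose $0\le S\le\Delta$ on $Q\times R$. Subtract one fixed reference from all references and from $z$, and divide by $\Delta$. The vectors $r\in V$ and the numbers $z(q)$ are now bounded.

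Partition the vectors $r$, and the vectors $(\phi(q),z(q))$, by fine grids of constant mesh. Keep one representative from each occupied cell. Choose the mesh so that passing to representatives changes the normalized slack by at most $\eta/2$ and changes $\phi$ by at most $\beta/2$.

Apply Lemma 3.2 to the representatives, and treat each element like its representative. In time $O(|Q|+|R|)$ we obtain $O(1)$ groups that satisfy property 2 and the following:

- $S\le2\lambda\Delta$ on $Q_b\times R_b$;
- if $r\in R_b$ and $S(q,r)\le\eta\Delta/2$, then $q\in Q_b$ or $q\in Q(W)$ for some $W$ in the list of $R_b$.

**Algorithm 1.** COVER$(Q,R,\Delta)$, where $0\le S\le\Delta$ on $Q\times R$.

1. If $\Delta\le2t/\eta$, output $(Q,R)$ and return.
2. Compute the groups $(Q_b,R_b)$ and their lists.
3. Assign to each reference the flat sets of Lemma 3.3 for all subspaces in its list.
4. Apply Lemma 2.2 to the $K$ tests in turn. This partitions $Q\times R$ into node pairs $(Q',R')$ such that each flat set assigned to a member of $R'$ either contains $Q'$ or is disjoint from it.
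5. For each $(Q',R')$: if one of those flat sets contains $Q'$, call COVER$(Q',R',\Delta)$. Otherwise call COVER$(Q'\cap Q_b,\,R'\cap R_b,\,2\lambda\Delta)$ for each $b$ for which both sets are nonempty.

### 3.5 Basic Properties of the Algorithm

**Theorem 3.4 (Correctness and cost of the cover).** Let $0\le S\le\Delta$ on $\mathcal Q\times\mathcal R$, and let $0<t\le\Delta$. Then COVER$(\mathcal Q,\mathcal R,\Delta)$ outputs disjoint node pairs that contain every pair with $S\le t$ and no pair with $S>2t/\eta$. The running time and the total size $\sum(|Q|+|R|)$ of the output are

$$O\big(n^{1+\alpha+2\delta}(Z^{11}\Delta/t)^\delta\big).$$

*Proof.* The recursive calls made by one call are disjoint, because the pairs $(Q',R')$ are disjoint and the groups $R_b$ are disjoint.

Consider a call that passes line 1, and a pair $(q,r)\in Q'\times R'$ with $S(q,r)\le t<\eta\Delta/2$. Let $r\in R_b$. In the first alternative of line 5 the pair is kept. In the second, $q$ lies in no flat set assigned to $r$. Hence $q\in Q_b$, and the pair is again kept. Line 1 gives the upper bound on the slack of the output.

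For the cost, give each call the potential

$$\Omega=\Psi(Q,R)\,\big(\operatorname{vol}(Q)\,\Delta/t\big)^\delta.$$

Every call has $\Delta\ge t$, since a call that passes line 1 has $2\lambda\Delta>4\lambda t/\eta\ge t$. So the work of a call, excluding recursion, is $O(\Psi(Q,R))=O(\Omega)$.

By Lemma 2.2, $\sum\Psi(Q',R')\le C_1^K\Psi(Q,R)$. Put $\Omega'=\Psi(Q',R')(\operatorname{vol}(Q)\Delta/t)^\delta$.

In the first alternative, Lemma 3.1 shows that the new call has potential at most $(10\theta)^\delta\Omega'\le\Omega'/(2C_1^K)$.

In the second alternative, each reference is used at most once and each query at most $\lambda^{-\delta}/A$ times. The definition of $\Psi$ then gives

$$\sum_b\Psi(Q'\cap Q_b,R'\cap R_b)\le\frac{\lambda^{-\delta}}A\,\Psi(Q',R').$$

The volume does not increase and $\Delta$ is multiplied by $2\lambda$. So the new calls have total potential at most $(2^\delta/A)\Omega'\le\Omega'/(2C_1^K)$.

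Thus the children of a call have at most half of its potential in total. The overall work is proportional to the potential of the root. ∎

*Proof of Theorem 1.3.* We first find a good $z$. Call $\min_rS(q,r)$ the *gap* of $q$. Start with $z=-CU^3$, so that all slacks lie in $[0,CU^3]$ after enlarging $C$. We will only increase $z$.

Suppose all gaps are at most $y>1$. Run COVER with $t=\eta y/4$. A query that appears in an output pair has gap at most $y/2$. Any other query has gap more than $t$, and we raise its value of $z$ by $t$. All slacks stay nonnegative, and all gaps are now at most $(1-\eta/4)y$.

After $O(\log U)$ rounds all gaps are at most $1$. Hence $\sum_re^{-S(q,r)}\ge1/e$ for every $q$.

Now run COVER with $t=L=\ln(3n/\epsilon)$ and $\Delta=\max(CU^3,L)$. Apply Lemma 2.1 to each output pair. Each term $e^{-S(q,r)}$ is either approximated once with error at most $e^{-L}$, or omitted and smaller than $e^{-L}$. The total error at a query is at most $\epsilon/3$. Multiplying by $e^{-z(q)}$ gives relative error at most $\epsilon$.

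Every run has $\Delta/t=O(U^3)$, and $Z=O(U^{20})$. So the time is $O(n^{1+\alpha}(nU)^{C\delta}L^{O(1)})$. Since $1+\alpha=2D/(D+1)$, rescaling $\delta$ completes the proof. ∎

Two extensions are immediate. Real query points can be rounded to a grid of mesh $\epsilon/(CU^2)$, at the price of a factor $\epsilon^{-\delta}$. The leave-one-out sums of likelihood cross-validation have the same cost bound: halve the data, evaluate each half against the other, and recurse within the halves.

## 4 Absolute Error in General Dimension

We prove Theorem 1.4 by choosing among three approximation methods. It suffices to obtain error $O(\epsilon)\sum|w_r|$. Put $L=\ln(1/\epsilon)$ and $s=\sqrt{2L}$. In this section we suppress factors $(nU)^{O(\delta)}L^{O(1)}$.

### 4.1 Grouping the References by Shape

Cholesky factorization with diagonal pivoting gives $\Sigma_r=A_rA_r^T$ with $A_r=\Pi\Lambda\operatorname{diag}(a)$. Here $\Pi$ is a permutation, $\Lambda$ is unit lower triangular with entries in $[-1,1]$, and $a_1\ge\dots\ge a_D$. Both $\Lambda$ and $\Lambda^{-1}$ are bounded, so the $a_i$ are comparable to the singular values of $A_r$.

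Round the $a_i$ up to powers of two, and group the references by $(\Pi,a)$. There are $O(\log^DU)$ groups, which we treat separately. For one group put

$$\kappa_j=\frac{a_j}{a_{j+1}},\qquad\kappa_*=\prod_{j<D}\kappa_j\le C\kappa,\qquad\nu=\prod_i\frac{a_i}{a_D}=\prod_{j<D}\kappa_j^{\,j}.$$

Let $E_r=\mu_r+\Pi\Lambda\operatorname{diag}(a)[-s,s]^D$. Outside this box the kernel is at most $\epsilon$. On any bounded dilate of it, $d_r^2=O(L)$. By Lemma 2.1 with $z=0$, it is enough to cover the pairs with $q\in E_r$ by disjoint node pairs that stay within such dilates.

### 4.2 Three Approximation Methods

**Cuttings.** Apply Lemma 2.2 to the $2D$ halfspace tests that define the boxes. This costs $n^{1+\alpha}$ and proves the first bound of Theorem 1.4.

**Tilings.** This method balances the copying of queries against the copying of references. Aiger, Kaplan and Sharir [2] use a similar balance for approximate incidences. Put $f(j)=j(D-j)/(D-j+1)$.

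**Lemma 4.1 (Cost of tiling).** A group can be processed in time $n\prod_{j<D}\kappa_j^{f(j)}$.

*Proof.* Define $b_D=a_D$ and $b_j/b_{j+1}=\kappa_j^{1/(D-j+1)}$. Then $b_i\le a_i$ for all $i$.

For each reference, choose a unit lower triangular $\Gamma$ with $0\le\Gamma_{li}<b_l/b_i$, such that each entry $(l,i)$ of $\Lambda'=\Lambda\Gamma$ below the diagonal is a multiple of $b_l/b_i$. This can be done entry by entry, going down each column. The entries of $\Lambda'$ are bounded, so there are at most $C\prod_{i<l}(b_i/b_l)$ possible matrices $\Lambda'$.

Each $\Lambda'$ defines a lattice tiling by translates of $\Pi\Lambda'\operatorname{diag}(b)[0,s)^D$. Place each query in one tile of every tiling. Place each reference in those tiles of its own tiling that meet $E_r$. The tiles then define disjoint node pairs that cover all pairs with $q\in E_r$.

The matrix $\operatorname{diag}(b)^{-1}\Gamma\operatorname{diag}(b)$ is bounded. Hence the tiles of $r$ lie in a bounded dilate of $E_r$. By volume there are at most $C\prod_i(a_i/b_i)$ of them, and a search through adjacent tiles lists them. Finally,

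$$\prod_{i<l}\frac{b_i}{b_l}=\prod_i\frac{a_i}{b_i}=\prod_{j<D}\kappa_j^{f(j)}.\qquad∎$$

**Fourier Series.** A kernel with a large box has few significant frequencies. We use the nonequispaced FFT [6, 16]. It evaluates a trigonometric polynomial with frequencies in a cube of $m$ lattice points at $n'$ arbitrary points, in time $O(m\log m+n'L^D)$. The error is at most $\epsilon$ times the sum of the absolute values of the coefficients.

**Lemma 4.2 (Cost of Fourier summation).** If $\nu>\kappa_*^{(D+1)/2}$, a group can be processed in time $n\kappa_*^{(D-1)/2}$.

*Proof.* Cut space into cubes of side $sa_1$. Each box $E_r$ meets boundedly many cubes. For one cube, let $n'$ count its queries and the references whose boxes meet it. Then $\sum n'\le Cn$.

If $n'\le\kappa_*^{(D+1)/2}$, use cuttings. The cost is $n'^{\,1+\alpha}\le n'\kappa_*^{(D-1)/2}$.

Otherwise periodize these kernels with period $P=Csa_1$ in each coordinate. For large $C$, this changes each kernel by $O(\epsilon)$ on the cube. By Poisson summation, the coefficient of kernel $r$ at $\xi\in(2\pi/P)\mathbb Z^D$ is

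$$(2\pi)^{D/2}\,|\det A_r|\,P^{-D}\,e^{-i\xi\cdot\mu_r}\,e^{-|A_r^T\xi|^2/2}.$$

The absolute values form a Riemann sum of the standard Gaussian density, over a lattice with cells of bounded diameter. So they sum to $O(1)$, and those with $|A_r^T\xi|>Cs$ sum to $O(\epsilon)$.

By the triangular form of $A_r$, we can list the other frequencies one coordinate at a time. Their number is at most $\prod_i(CsP/a_i)=O(L^D\kappa_*^D/\nu)$, which is $O(L^D\kappa_*^{(D-1)/2})$.

Accumulate the weighted coefficients in one array of size $O(L^D\kappa_*^D)$, and apply the nonequispaced FFT. Since $\kappa_*^D\le n'\kappa_*^{(D-1)/2}$, the cost is as claimed. ∎

### 4.3 Choosing the Method

*Proof of Theorem 1.4.* Only the second bound remains. For $D=2$ it follows from Lemma 4.1, since $f(1)=1/2$.

Let $D\ge3$. By Lemma 4.2 we may assume $\nu\le\kappa_*^{(D+1)/2}$. Apply the inequality $y/(1-y)\ge4y-1$ with $y=j/(D+1)$. It gives

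$$f(j)=j-\frac j{D+1-j}\le1+j\,\frac{D-3}{D+1}.$$

So the cost in Lemma 4.1 is at most $n\kappa_*\nu^{(D-3)/(D+1)}\le n\kappa_*^{(D-1)/2}$. ∎

## 5 Lower Bounds

### 5.1 General Algorithms

The following reduction squares a linear form, as in Erickson's work on halfspace emptiness [7].

**Theorem 5.1 (Reduction from Hopcroft's problem).** Hopcroft's problem for $N$ points and $N$ hyperplanes in $\mathbb R^D$, with polynomially bounded integer data, reduces in linear time to each of the following tasks in $\mathbb R^D$, with $U=N^{O(1)}$:

1. evaluating (1) with absolute error $1/(10N)$;
2. evaluating (1) with relative error $1/4$, even when every eccentricity is at most $1+1/N$.

*Proof.* For a hyperplane $\ell=0$ use the exponent $r(x)=\ell(x)^2\ln(10N)+y|x|^2$, where $y>0$. The quantity $e^{y|q|^2}G(q,\mathcal R)$ is at least $1$ if $q$ lies on some hyperplane. Otherwise it is at most $1/10$.

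For the first task, take $y$ so small that $y|q|^2\le1/10$ for all queries. For the second, take $y$ to be a sufficiently large polynomial in $N$. ∎

So for relative error, nearly spherical kernels are already as hard as Hopcroft's problem. For absolute error they take almost linear time, by Theorem 1.4.

### 5.2 Local Methods

Fix the queries and the kernels. A *network* is an acyclic circuit with arbitrary gates. Its inputs are the weights $w_r$, and it has one output sink for each query. Its size is its number of wires.

Call a network *$\omega$-local* if it has a path from $w_r$ to the output of $q$ only when $d_r(q)\le\omega$. This models tree codes that prune distant interactions and form expansions only between nearby nodes. Any number of translation levels is allowed, and coefficients may have either sign. The cutting and tiling methods of Section 4 are $O(\sqrt L)$-local. The Fourier method is not.

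The proof below combines random instances in the style of Chazelle [5] with the classical counting argument for matrices without large all-ones blocks (see [13]).

**Theorem 5.2 (Cost of local methods).** Let $1\le c<D$ be an integer, let $\omega\ge1$, and let $\kappa$ be large. For every $n\ge4\kappa^{c(D+1)/(c+1)}$ there is an instance of size at most $n$ and eccentricity $O(\kappa)$ on which every $\omega$-local network with absolute error $1/4$ has size

$$\Omega\!\left(\frac{n\,\kappa^{c(D-c)/(c+1)}}{(\omega^{D+1}+\log\kappa)^2}\right).$$

*Proof.* Put $j=D-c$ and $N=\lceil\kappa^{c(D+1)/(c+1)}\rceil$. Draw $N$ independent uniform queries $(u,v)\in[0,1]^j\times[0,1]^c$. Draw $N$ independent references with

$$d_r(u,v)^2=\frac{|u|^2}{2D}+\kappa^2|v-M_ru-b_r|^2,$$

where $M_r$ is uniform in $[0,1]^{c\times j}$ and $b_r$ is uniform in $[-D,D]^c$. The eccentricities are $O(\kappa)$.

Call a pair *near* if $|v-M_ru-b_r|\le1/(2\kappa)$, which implies $d_r(q)\le1$. For each query, the number of near references is binomial with mean $\Theta(N\kappa^{-c})$. This mean tends to infinity with $\kappa$. So with probability at least $3/4$ there are $\Omega(N^2\kappa^{-c})$ near pairs.

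Let $K=C(\omega^{D+1}+\log\kappa)$. We claim that, with probability at least $3/4$, there is no block of $K$ queries and $K$ references with $d_r(q)\le\omega$ throughout.

In such a block, pick one reference $r_0$. Also pick the $j+1$ queries whose $u$-coordinates span the simplex of largest volume $y$, which is positive almost surely. Condition on these $j+2$ samples.

- Any other query of the block has barycentric coordinates in $[-1,1]$ with respect to this simplex, and has $|v-M_{r_0}u-b_{r_0}|\le\omega/\kappa$. A random query does so with probability $p_1\le Cy(\omega/\kappa)^c$.
- Any other reference of the block has $|v-M_ru-b_r|\le\omega/\kappa$ at the $j+1$ chosen queries. A random reference does so with probability $p_2\le C\big((\omega/\kappa)^{j+1}/y\big)^c$.

Hence $(Np_1)^c(Np_2)\le C\omega^{c(D+1)}$, and so $\min(Np_1,Np_2)\le C\omega^{D+1}$. The claim follows from the Chernoff bound and a union bound over at most $N^{j+2}$ choices.

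Fix an instance with both properties, and take $\lfloor n/(2N)\rfloor$ widely separated copies of it. In an $\omega$-local network, no gate is reached by $K$ inputs and also reaches $K$ outputs.

Every near pair must be joined by a path, since its kernel value exceeds $1/4$. On this path, find the first node that reaches fewer than $K$ outputs. Charge the pair to the wire of the path that enters this node, or to the first wire if the node is the input.

The tail of the charged wire is reached by fewer than $K$ inputs, and its head reaches fewer than $K$ outputs. So each wire is charged at most $K^2$ times. There are $\Omega(nN\kappa^{-c})$ near pairs, and $N\kappa^{-c}\ge\kappa^{c(D-c)/(c+1)}$. ∎

Take $\omega=\kappa^{o(1)}$ and $n$ polynomial in $\kappa$. With $c=1$, local methods need size $n\kappa^{(D-1)/2-o(1)}$. When $n=\Theta(\kappa^{(D+1)/2})$ this equals $n^{2D/(D+1)-o(1)}$.

With $c=2$, the exponent of $\kappa$ is $2(D-2)/3$. It exceeds $(D-1)/2$ exactly when $D\ge6$. In those dimensions Theorem 1.4 is polynomially faster than every local method.

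## 6 Conclusion

We have extended the fast Gauss transform to kernels with arbitrary covariances. In two and three dimensions, a hard relative error bound can be met at the exponent of Hopcroft's problem, which the task contains as a special case. For absolute error this holds in every dimension.

The results are asymptotic. The constants in Theorem 1.3 grow very quickly as $\delta$ decreases, and we make no claim about its speed in practice. The lower bound for general algorithms is a reduction, and the unconditional one applies only to local networks.

It remains open whether relative error can be achieved at exponent $2D/(D+1)$ for $D\ge4$. Lemma 3.2 holds in every dimension, so what is missing is an analogue of Lemma 3.3.

## References

[1] P. K. Agarwal and J. Matoušek. On range searching with semialgebraic sets. *Discrete Comput. Geom.* 11, 1994.

[2] D. Aiger, H. Kaplan and M. Sharir. Output sensitive algorithms for approximate incidences and their applications. *ESA*, 2017.

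[3] T. M. Chan and D. W. Zheng. Hopcroft's problem, log* shaving, 2D fractional cascading, and decision trees. *SODA*, 2022.

[4] B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.* 9, 1993.

[5] B. Chazelle. Lower bounds for off-line range searching. *Discrete Comput. Geom.* 17, 1997.

[6] A. Dutt and V. Rokhlin. Fast Fourier transforms for nonequispaced data. *SIAM J. Sci. Comput.* 14, 1993.

[7] J. Erickson. New lower bounds for halfspace emptiness. *FOCS*, 1996.

[8] L. Greengard, S. Jiang, M. Rachh and J. Wang. A new version of the adaptive fast Gauss transform for discrete and continuous sources. arXiv:2305.07165, 2023.

[9] L. Greengard and J. Strain. The fast Gauss transform. *SIAM J. Sci. Stat. Comput.* 12, 1991.

[10] S. Gupta, B. Huang, B. Saha, Y. Xu and C. Ye. Subquadratic algorithms and hardness for attention with any temperature. *ICLR*, 2026. arXiv:2505.14840.

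[11] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

[12] Z. Huang and G. Chen. Softmax attention with any temperature in fixed dimension: matching the best known maximum-inner-product bounds. arXiv:2611.06055, 2026.

[13] S. Jukna and I. Sergeev. Complexity of linear Boolean operators. *Found. Trends Theor. Comput. Sci.* 9, 2013.

[14] D. Lee, A. G. Gray and A. W. Moore. Dual-tree fast Gauss transforms. arXiv:1102.2878, 2011.

[15] Mausberg. Near-linear attention in three dimensions. Preprint, 2026, as cited in [12].

[16] D. Potts, G. Steidl and M. Tasche. Fast Fourier transforms for nonequispaced data: a tutorial. In *Modern Sampling Theory*, Birkhäuser, 2001.

[17] J. Strain. The fast Gauss transform with variable scales. *SIAM J. Sci. Stat. Comput.* 12, 1991.
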